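# Mechanism-Level Causal Abstractions, Classified

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all causal abstractions of a finite causal Bayesian network that can be certified one mechanism at a time. We allow any criterion that tests each mechanism against arbitrary data on its wires, and require only that the coarse variables of every accepted model form a Bayesian network. We prove that there is a largest such criterion, and we identify it: the discarded information must admit an integer grading that every mechanism strictly raises. Equivalently, the coarse distribution must factorize on every finite cover of the graph. The high-level model is then unique and is consistent under interventions. The two natural transformations of Englberger and Dhami correspond to gradings of constant sign. Gradings of mixed sign give a further kind of abstraction, which no zigzag of natural transformations can reach. We show that this kind occurs exactly when a component of the skeleton contains two cycles. Finally, we show that exponentially many parallel runs are sufficient, and can be necessary, to test the criterion.

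## 1 INTRODUCTION

This paper classifies the causal abstractions that can be verified mechanism by mechanism. Merging the values of variables usually destroys the factorization of a causal model. Definitions of causal abstraction give conditions under which a causal model survives (Rubenstein et al., 2017; Beckers and Halpern, 2019; Otsuka and Saigo, 2022).

Englberger and Dhami (2025) give two such conditions, as natural transformations in opposite directions. In the first, merged values act alike on their children. In the second, they respond alike to their parents. For a chain of three variables, they argue informally that any other coarsening can factorize only if the mechanisms are tied to one another. Lorenz and Tull (2026) call the first condition mechanism-level abstraction and separate it from consistency of queries. This leaves open what else can be certified at the level of mechanisms.

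We answer this question for finite models on every directed acyclic graph (DAG). We quantify over all definitions that inspect one mechanism at a time, and show that one explicit definition contains them all (Theorem 3.1). It assigns degrees to the details that the coarsening discards. Whenever a mechanism reads or writes details, the total degree written must exceed the total degree read. Each wire is written at one end and read at the other, so the details cannot contribute to any coarse probability.

This criterion goes beyond natural transformations. A model with four binary variables satisfies it but is not joined to its abstraction by any zigzag of natural transformations, even with signed components. We determine exactly which DAGs support such examples (Theorem 3.2), and how many runs it takes to test the criterion (Theorem 3.3).

The closest work in method is by Acuaviva et al. (2023) and Cai and Young (2025). They use invariant theory to characterize when two given families of tensors agree on all contraction graphs, and our Lemma 3.1 is of that type. In our problem no second model is given, and the only hypothesis is conditional independence. The main task is to derive from it both a high-level model and the vanishing of the relevant invariants.

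## 2 CAUSAL MODELS AND LOCAL CRITERIA

In this section we formalize what it means to check an abstraction mechanism by mechanism. All graphs are finite and have no parallel edges. Cycles and girth refer to the undirected skeleton.

**Definition 2.1.** A **causal model** $F_L$ over a DAG $G=(V,E)$ consists of finite nonempty sets $X_v$ and Markov kernels $K_v(x_v\mid x_{pa(v)})$. We remove values that cannot occur, so each $x_v$ has positive probability for some parent values.

A **coarsening** $\tau$ is a family of surjections $\tau_v:X_v\to Y_v$. The **coarse law** is the image of $\prod_vK_v$ under $\tau$. It **factorizes** if it equals $\prod_v Q_v(y_v\mid y_{pa(v)})$ for some kernels $Q_v$.

An abstraction in the sense of Englberger and Dhami first merges and deletes nodes through a functor $\iota$, and then coarsens values. Since $F_L\iota$ is already a model over the high-level graph, we study the second step. We allow $|Y_v|=1$, so any variable can be hidden, including a confounder.

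**Definition 2.2.** The **star** of a node $v$ consists of its incoming and outgoing edges, the kernel $K_v$, and the coarsenings of $v$ and its parents. A **labelled star** also attaches an arbitrary object to each of these edges.

A **local criterion** is a class of labelled stars that is closed under renaming nodes and edges. It **accepts** $(F_L,\tau)$ if the edges of $G$ can be labelled so that every star belongs to the class. It is **sound** if every pair it accepts, over any DAG, has a coarse law that factorizes.

The labels may contain high-level mechanisms, auxiliary kernels or entire intermediate models. The test need not be computable. In particular, any definition that asks for commuting diagrams at each mechanism is a local criterion.

**Definition 2.3.** An **immersion** is a directed graph $A$ with a homomorphism $\pi:A\to G$ that is injective on the edges at each node. It is an **unfolding** if every node $a$ has an incoming edge over each incoming edge of $\pi(a)$. It is an **$n$-fold cover** if it has $n$ nodes over each node of $G$ and a perfect matching over each edge.

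Placing $K_{\pi(a)}$ and $\tau_{\pi(a)}$ at each node of an unfolding $A$ gives a coarsened model. We write $p_A$ for its coarse law. An $n$-fold cover describes $n$ runs of the system in which the signals along each edge are permuted among the runs. Unfoldings are the non-fanout inflations of Wolfe et al. (2019).

**Lemma 2.1.** *An unfolding with at most $n$ nodes over each node of $G$ is an ancestrally closed subgraph of an $n$-fold cover.*

*Proof.* Add nodes until there are $n$ over each node, and extend the partial matching over each edge to a perfect matching. The old nodes already have all their parents, so no new edge points to them. ∎

A factorization on a cover therefore restricts to every unfolding contained in it in this way.

The unfolding $\mathrm{Tree}(v)$ is defined recursively. It has a top node over $v$, fed by disjoint copies of $\mathrm{Tree}(u)$ for $u\in pa(v)$. The **completion** of an immersion supplies each missing incoming edge from a fresh copy of the appropriate tree. It is an unfolding with no new cycles.

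Let $\mu_v$ be the law of the top node of $\mathrm{Tree}(v)$. Then $\mu_v=K_v(\bigotimes_{u\in pa(v)}\mu_u)$, and $\mu_v$ has full support by induction.

**Definition 2.4.** A choice of **sections** consists of probability distributions $\epsilon_v(\cdot\mid y)$ on the fibres $\tau_v^{-1}(y)$. It determines high-level mechanisms

$$Q_v=\tau_v\circ K_v\circ\bigotimes_{u\in pa(v)}\epsilon_u .$$

The **canonical sections** are $\epsilon^*_v(\cdot\mid y)=\mu_v(\cdot\mid\tau_v=y)$. Their mechanisms $Q_v^*$ form the **canonical high-level model** $F_H$. The intervention $do(y_I)$ acts at the low level by drawing each node $a\in I$ independently from its canonical section at $y_a$.

Thus $Q_v^*$ is the conditional law of the top coarse variable of $\mathrm{Tree}(v)$ given its coarse parents. Realizing coarse interventions by conditioning follows Zhu et al. (2024) and Englberger and Dhami (2025, Lemma 3.1). Here we condition the law on the tree.

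## 3 Classifying Causal Abstractions

We now define the largest sound local criterion.

### 3.1 Causal abstractions as gradings

Fix sections $\epsilon$. For an edge $e$ with tail $u$ and a value $y\in Y_u$, let $U_{e,y}$ be a copy of $\mathbb R^{\tau_u^{-1}(y)}$. The vectors whose coordinates sum to zero form the space $D_{e,y}$ of **details**. We have

$$U_{e,y}=\mathbb R\,\epsilon_u(\cdot\mid y)\oplus D_{e,y}.$$

Let $P$ be the projection onto the first summand. It discards the low-level value and resamples it from the section.

A **configuration** $\eta$ at $v$ assigns coarse values to $v$ and its parents. It determines the linear map that applies $K_v$, keeps the outcomes in the fibre of $\eta_v$, and copies the result to the children:

$$T_{v,\eta}:\bigotimes_{e=(u\to v)}U_{e,\eta_u}\longrightarrow\bigotimes_{e=(v\to w)}U_{e,\eta_v},\qquad
\bigotimes_u\delta_{x_u}\longmapsto\sum_{x\in\tau_v^{-1}(\eta_v)}K_v(x\mid x_{pa(v)})\bigotimes_w\delta_x .$$

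For a set $S$ of edges at $v$, the **residual** $R_{v,\eta,S}$ is obtained from $T_{v,\eta}$ as follows:

- Restrict the inputs in $S$ to details, and apply $1-P$ to the outputs in $S$.
- Insert the sections at the other inputs, and sum over the other outputs.

It maps the tensor product of the incoming detail spaces in $S$ to that of the outgoing ones. For $S=\emptyset$ it is the number $Q_v(\eta):=Q_v(\eta_v\mid\eta_{pa(v)})$.

**Definition 3.1.** The pair $(F_L,\tau)$ is **graded** if there are sections and decompositions

$$D_{e,y}=\bigoplus_{k\in\mathbb Z}D^k_{e,y}$$

such that every residual with $S\neq\emptyset$ **strictly raises degree**. That is, it sends tensors of degree $k$ to sums of tensors of degree greater than $k$. Degrees add under tensor products, and the empty tensor product has degree $0$. The model with mechanisms $Q_v$ is then a **graded abstraction** of $F_L$.

Two edges leaving the same node may carry different gradings.

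To analyse this definition, we contract residuals with one another. A **diagram** is a nonempty immersion $\Gamma$ without isolated nodes, with a configuration $\eta^a$ at $\pi(a)$ for each node $a$. The configurations at the two ends of an edge must give its tail the same value. The **value** $Z(\Gamma)$ is the contraction along $\Gamma$ of the residuals $R_{\pi(a),\eta^a,S_a}$, where $S_a$ is the image of the set of edges at $a$.

On an unfolding $A$, the probability $p_A(y)$ is the contraction of the maps $T$, with unused outputs summed. Writing $1=P+(1-P)$ on each edge gives

$$p_A(y)=\prod_aQ_a(y)+\sum_{\emptyset\ne B\subseteq E(A)}Z(\Gamma_{B,y})\prod_{a\notin\Gamma_{B,y}}Q_a(y).\tag{1}$$

Here $Q_a(y)=Q_{\pi(a)}(y_a\mid y_{pa(a)})$, and $\Gamma_{B,y}$ is the subgraph spanned by $B$ with configurations read from $y$. This is an expansion of the loop-series type (Chertkov and Chernyak, 2006).

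We use two classical facts.

- **First fundamental theorem** (Goodman and Wallach, 2009, Theorem 5.3.1). The $GL(D)$-invariant linear forms on $D^{\otimes j}\otimes(D^*)^{\otimes k}$ are zero unless $j=k$. For $j=k$ they are spanned by the complete pairings of the factors $D$ with the factors $D^*$.
- **Hilbert–Mumford criterion over $\mathbb R$** (Birkes, 1971; Kempf, 1978). Let a reductive group and a rational representation be defined over $\mathbb R$. If all homogeneous invariants of positive degree vanish at a real vector $R$, then some algebraic one-parameter subgroup $\lambda$ defined over $\mathbb R$ satisfies $\lambda(t)R\to0$ as $t\to0$.

**Lemma 3.1.** *For fixed sections, a grading as in Definition 3.1 exists if and only if every diagram has value zero.*

*Proof.* The group $\mathcal G=\prod_{e,y}GL(D_{e,y})$ acts on the tuple $R$ of all residuals with $S\ne\emptyset$. It preserves the values of diagrams, since a matrix and its inverse cancel on each edge.

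A one-parameter subgroup of $\mathcal G$ over $\mathbb R$ is the same as a grading, with $\lambda(t)$ acting by $t^k$ in degree $k$. It multiplies the component of a residual from degree $j$ to degree $k$ by $t^{k-j}$. Hence all residuals strictly raise degree exactly when $\lambda(t)R\to0$. In that case every diagram has value zero, by invariance and continuity.

Conversely, consider an invariant polynomial of positive degree that is homogeneous in each residual. By polarization and the first fundamental theorem, it is a linear combination of complete contractions of copies of the residuals. Every factor $D_{e,y}$ belongs to a residual at the tail of $e$, and every factor $D_{e,y}^*$ to one at its head. A residual has at most one factor for each edge. Each complete contraction is therefore the value of a diagram. If these values vanish, so do all homogeneous invariants of positive degree, and the Hilbert–Mumford criterion supplies $\lambda$. ∎

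The next lemma expresses the value of a diagram through coarse probabilities.

**Lemma 3.2.** *Use the canonical sections, and let $\Gamma$ be a diagram. For $B\subseteq E(\Gamma)$, let $A_B$ be the completion of $(V(\Gamma),B)$. If $p_{A_B}=\prod_aQ_a^*$ for every $B$, then $Z(\Gamma)=0$.*

*Proof.* In $A_B$, condition the top node of each attached tree on the coarse value prescribed by the configuration of the node it feeds. This event has positive probability. Under it, these top nodes are independent and are distributed by the canonical sections.

Let $w_B$ be the conditional probability that every node of $\Gamma$ takes its prescribed coarse value. By hypothesis,

$$w_B=\prod_{a\in V(\Gamma)}Q^*_{\pi(a)}(\eta^a),$$

which does not depend on $B$.

At the low level, $w_B$ is the contraction of the maps $T_{\pi(a),\eta^a}$ with the identity on $B$ and with $P$ on $E(\Gamma)\setminus B$. Inputs absent from $\Gamma$ receive sections, and absent outputs are summed. The same contraction with $1-P$ on every edge is $Z(\Gamma)$. Since $\Gamma$ has an edge,

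$$Z(\Gamma)=\sum_{B\subseteq E(\Gamma)}(-1)^{|E(\Gamma)\setminus B|}\,w_B=0.\qquad∎$$

Factorization alone does not give the hypothesis of Lemma 3.2, because short cycles could change the factors. We can remove such cycles without making the value of a diagram vanish.

**Lemma 3.3.** *If some diagram has nonzero value, then there are diagrams of arbitrarily large girth with nonzero value.*

*Proof.* A forest has infinite girth. So let $Z(\Gamma)\ne0$, where $\Gamma$ has finite girth $g$ and edges $e_1,\dots,e_r$. It suffices to increase the girth. We construct successive covers

$$\Gamma=\Gamma_0\leftarrow\Gamma_1\leftarrow\dots\leftarrow\Gamma_r$$

with inherited configurations and nonzero values.

Cut all edges of $\Gamma_{i-1}$ that lie over $e_i$, and contract the others. The result is an endomorphism $M$ of the tensor product of the detail spaces on the cut edges. It satisfies $\operatorname{tr}M=Z(\Gamma_{i-1})\ne0$.

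There is a $k\ge2$ with $\operatorname{tr}M^k\ne0$. Otherwise all positive powers of $M^2$ would have trace zero, making $M$ nilpotent. Form $\Gamma_i$ from $k$ copies of the cut graph, leading each cut edge from copy $j$ to copy $j+1$ modulo $k$. Then $Z(\Gamma_i)=\operatorname{tr}M^k\ne0$.

Suppose that $\Gamma_r$ has a cycle of length at most $g$. Its image in $\Gamma$ is a closed non-backtracking walk of length at most $g$, hence a simple cycle. So it uses some $e_i$ exactly once. Its image in $\Gamma_i$ then changes the copy index by $\pm1$ modulo $k$, and cannot be closed. This contradiction shows that $\Gamma_r$ has girth greater than $g$. ∎

We can now state the main result.

**Theorem 3.1.** *For a causal model $F_L$ over a DAG $G$ and a coarsening $\tau$, the following are equivalent.*

1. *Some sound local criterion accepts $(F_L,\tau)$.*
2. *The coarse law factorizes on every cover of $G$.*
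3. *On every cover of $G$ and under every intervention $do(y_I)$, the coarse law of $F_L$ equals the law of the canonical high-level model $F_H$.*
4. *The pair $(F_L,\tau)$ is graded.*

*When these hold, a grading exists for the canonical sections, and $F_H$ is the only graded abstraction along $\tau$. Being graded is itself a sound local criterion, and hence the largest one.*

*Proof.* ***Sufficiency*** (4 implies 3, 2 and 1). By Lemma 3.1 and equation (1), $p_A=\prod_aQ_a$ on every unfolding $A$. Taking $A=\mathrm{Tree}(v)$ gives $Q_v=Q_v^*$, because all coarse parent values have positive probability there. This proves uniqueness and statement 2.

Let $A$ be a cover and $I$ a set of its nodes. Delete the edges into $I$ and complete the resulting immersion. On the original nodes, the low-level and coarse laws of this unfolding are

$$\prod_{a\in I}\mu_{\pi(a)}(x_a)\prod_{a\notin I}K_{\pi(a)}(x_a\mid x_{pa(a)})
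\quad\text{and}\quad
\prod_{a\in I}(\tau\mu)_{\pi(a)}(y_a)\prod_{a\notin I}Q^*_a(y).$$

Conditioning on $y_I$ turns the first into the interventional law of $F_L$ and the second into that of $F_H$. This proves statement 3.

Label each edge by the sections of its tail and by its grading. At each node, test that the outgoing edges carry the same sections and that the residuals strictly raise degree. This local criterion accepts exactly the graded pairs. It is sound by statement 2, which proves statement 1.

***Necessity*** (1 implies 2, 3 implies 2, and 2 implies 4). Accepted labels on $G$ lift to any cover, where each labelled star is a renamed star of $G$. This is the covering argument of Angluin (1980). The criterion thus accepts the cover, and soundness gives statement 2. Statement 3 gives statement 2 by taking $I=\emptyset$.

Now assume statement 2 and use the canonical sections. By Lemma 2.1, the coarse law factorizes on every unfolding.

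Consider an unfolding $A$ of girth greater than $2|V|$. Its directed paths have fewer than $|V|$ edges, so no two distinct ones share both endpoints. A node $a$ and its ancestors therefore form a copy of $\mathrm{Tree}(\pi(a))$. The factor at $a$ must then be $Q_a^*$, so $p_A=\prod_aQ_a^*$.

If a diagram has girth greater than $2|V|$, so do all its completions $A_B$. Its value is zero by Lemma 3.2. By Lemma 3.3, every diagram has value zero. Lemma 3.1 now gives the grading. ∎

Soundness was defined by an observational requirement. Theorem 3.1 shows that any local certificate for it also certifies interventions. In particular, do-calculus applied to $F_H$ gives correct coarse interventional distributions for $F_L$.

*Remark.* If every fibre has at most two elements, each nonzero detail space is a line. Once the canonical residuals are computed, finding the degrees is a linear program with one strict inequality for each nonzero residual.

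### 3.2 The category of graded abstractions

**Corollary 3.1.** *Let $F_H$ be a graded abstraction of $F_L$ along $\tau$, and let $\tau'$ be a coarsening of $F_H$. Then $(F_L,\tau'\tau)$ is graded if and only if $(F_H,\tau')$ is. The two have the same high-level model.*

*Proof.* The two pairs have the same coarse law on every unfolding. Apply Theorem 3.1, and recall that the canonical mechanisms are read from the trees. ∎

Identity coarsenings have no details and are graded. Causal models over $G$ and graded abstractions therefore form a category. Moreover, a search for coarser graded abstractions loses nothing by passing from $F_L$ to $F_H$.

### 3.3 Abstractions beyond natural transformations

To compare gradings with natural transformations, we define the latter generously.

**Definition 3.2.** A **linear network** over $G$ has a finite-dimensional real vector space $U_e$ on each edge. For each node $v$ and each $y\in Y_v$, it has a linear map $T_v^y$ from the tensor product of the incoming spaces to that of the outgoing spaces. A **transformation** between networks is a family of linear maps $\alpha_e:U_e\to U'_e$ with

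$$\Big(\bigotimes_{e\text{ out of }v}\alpha_e\Big)T_v^y=T_v'^{\,y}\Big(\bigotimes_{e\text{ into }v}\alpha_e\Big)\qquad\text{for all }v,y.$$

A **zigzag** is a finite sequence of transformations, each in either direction.

A coarsened model gives a network with $U_e=\bigoplus_yU_{e,y}$, where $T_v^y$ is assembled from the maps $T_{v,\eta}$ with $\eta_v=y$. The model $F_H$ gives one through its identity coarsening. Every natural transformation between causal models that respects coarse values gives a transformation of networks.

The **written subspace** $W_e$ is the smallest subspace of $U_e$ containing the $e$-outputs of the maps at the tail of $e$. The **unread subspace** $N_e$ is the largest subspace annihilated by the $e$-inputs of the maps at its head. A network is **reduced** if $W_e=U_e$ and $N_e=0$ on every edge.

**Lemma 3.4.** *If a zigzag joins a reduced network with spaces $U_e$ to a network with spaces $U'_e$, then $\dim U_e\le\dim U'_e$ for all $e$.*

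*Proof.* See Appendix A.1. ∎

**Example 3.1.** Let $c_1,c_2\in\{\pm1\}$ be independent fair coins. Let a report $r$ copy one of them, chosen at random, and let the outcome be $o=c_1c_2r$. Hide $c_1,c_2,r$ and keep $o$.

The canonical sections are uniform, and each edge carries a line of details. Give degree $-3$ to each edge $c_i\to o$, degree $4$ to each edge $c_i\to r$, and degree $5$ to $r\to o$. The nonzero residuals with $S\neq\emptyset$ are:

| Node | Edges in $S$ | Degree read | Degree written |
|---|---|---|---|
| $c_i$ | both outgoing edges | $0$ | $1$ |
| $r$ | one incoming edge and the outgoing edge | $4$ | $5$ |
| $o$ | all three incoming edges | $-1$ | $0$ |

So the pair is graded. On every cover, the outcomes are independent fair coins, although they can share hidden causes. There is also a direct reason. A product of $j$ outcomes contains $2j$ distinct coins, and its $j$ reports can cancel at most $j$ of them.

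Every edge has both of its values written and distinguished, so the network is reduced. Its edge spaces have dimension two, while those of $F_H$ have dimension one. By Lemma 3.4, no zigzag joins the two models.

The skeleton determines when this can happen.

**Theorem 3.2.** *Let $G$ be a DAG.*

1. *Every coarsened model over $G$ whose coarse law factorizes is graded if and only if the skeleton of $G$ is a forest.*
2. *Every graded abstraction over $G$ is joined to its low-level model by a zigzag if and only if each component of the skeleton has at most one cycle.*

*In both statements, the counterexamples can be chosen with strictly positive mechanisms and binary coarse variables.*

*Proof.* See Appendix A.3. ∎

The zigzags constructed for statement 2 are linear. We do not claim that their intermediate networks are stochastic. The counterexamples exclude all linear zigzags, and hence all stochastic ones.

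On a general graph, what zigzags lack is a limit. Extend $\lambda(t)$ by letting it fix the sections. For $t\ne0$ it gives a network isomorphic to that of $F_L$. As $t\to0$, these networks converge to that of $F_H$, padded with zeros.

### 3.4 The cost of testing

Statement 3 of Theorem 3.1 involves infinitely many experiments, but finitely many suffice. For bounded degree and bounded state spaces, the worst-case number of parallel runs is $2^{\Theta(|V|)}$.

**Theorem 3.3.** *Let $\Delta\ge1$ bound the number of edges at a node, and put $m=\sum_{e,y}(\dim D_{e,y})^2$.*

1. *If $p_A=\prod_aQ^*_a$ on every $n$-fold cover with $n\le2^{|V|}(2\Delta)^m$, then $(F_L,\tau)$ is graded.*
2. *For each $k\ge1$ there is a pair with $2k+1$ nodes, $\Delta\le4$ and $|X_v|\le8$ that is not graded, but satisfies statement 3 of Theorem 3.1 on all $n$-fold covers with $n<2^k$.*

*Proof.* See Appendix A.4. ∎

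One might hope to drop locality and still have efficiently checkable certificates for all coarsenings that factorize. This is impossible unless $\mathsf{NP}=\mathsf{coNP}$.

**Proposition 3.1.** *Deciding whether the coarse law factorizes on $G$ itself is $\mathsf{coNP}$-hard, even for degree three, bounded state spaces and strictly positive rational mechanisms.*

*Proof.* See Appendix A.5. ∎

## 4 Recovering Prior Perspectives

We now locate earlier notions within the classification.

### 4.1 Natural transformations in both directions

Number the nodes $1,\dots,|V|$ in topological order.

The main definition of Englberger and Dhami (2025) requires $\tau_vK_v=Q_v\tau_{pa(v)}$. Under this condition, a residual vanishes whenever $S$ is nonempty and has only incoming edges. Give all details leaving node $i$ the degree $2^i$. Since $2^i>\sum_{j<i}2^j$, every remaining residual strictly raises degree. This is a grading with positive degrees.

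Their reversed definition requires $K_v\epsilon_{pa(v)}=\epsilon_vQ_v$. Suppose that each node has at most one child. A residual then vanishes when $S$ consists of the outgoing edge alone. Giving details leaving node $i$ the degree $i-|V|-1$ yields a grading with negative degrees.

At a node with two children, the reversed equation alone is not sound. A hidden fair coin copied to two observed children satisfies it. Definition 3.1 accounts for this through the residuals with several outputs. Indeed, a criterion must see the outgoing edges in order to accept anything beyond the first definition.

**Proposition 4.1.** *Consider criteria whose labels sit on nodes, and whose test at $v$ sees only $K_v$ and the labels and coarsenings of $v$ and its parents. A sound criterion of this form accepts $(F_L,\tau)$ only if $\tau_vK_v=Q^*_v\tau_{pa(v)}$ for all $v$.*

*Proof.* Duplicate the top node of $\mathrm{Tree}(v)$, giving both copies the same parents. Accepted labels lift to this DAG. By soundness, the two coarse values are independent given the coarse parents.

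Fix $y\in Y_v$ and put $g(x_{pa(v)})=K_v(\tau_v^{-1}(y)\mid x_{pa(v)})$. Independence gives

$$\mathbb E[g^2\mid y_{pa(v)}]=\mathbb E[g\mid y_{pa(v)}]^2 .$$

The parents have a product law of full support, so $g$ is constant on each fibre of $\tau_{pa(v)}$. ∎

### 4.2 Interchange interventions

Interchange interventions test an abstraction by passing signals between runs (Geiger et al., 2025). Covers do this edge by edge, using each signal once. Suppose that the high-level mechanisms at all non-root nodes are deterministic. Then the averages defining them equal $0$ or $1$. Full support of the sections forces $\tau_vK_v=Q_v^*\tau_{pa(v)}$. The additional abstractions thus require randomness in the high-level mechanisms.

### 4.3 Lumpability

On Markov chains, the two natural transformations correspond to the conditions of Kemeny and Snell (1960) and of Rogers and Pitman (1981). Gurvits and Ledoux (2005) characterize Markov functions of a chain by invariant subspaces. Hoessly (2024) studies when lumping preserves the factorization of a Bayesian network, and gives conditions in terms of its conditional probabilities. By Theorem 3.2, gradings characterize this property on every DAG whose skeleton is a forest, with no locality assumption.

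### 4.4 Tensor networks

Acuaviva et al. (2023) and Cai and Young (2025) show that agreement on all contraction graphs is equivalent to intersection of gauge orbit closures. The former also prove exponential bounds on the graphs needed, and our upper bound follows their use of Derksen's theorem. The counting arguments in Example 3.1 and Appendix A.3 resemble those for the vanishing signatures of Cai, Guo and Williams (2016). Lemmas 3.2 and 3.3 connect this theory to conditional independence.

## 5 Conclusion

We have identified the most general notion of causal abstraction between finite models that can be checked mechanism by mechanism. It is given by a grading of the discarded details. It has a unique high-level model, respects interventions, and is closed under composition. Linear natural transformations generate it exactly when no component of the skeleton has two cycles.

General measurable spaces will need a different statement. Let $a$ be uniform on $[0,1]$, let $b=a$, and let $c=\mathbf 1[a=b]$, with $a$ and $b$ hidden. On every cover each copy of $c$ is almost surely constant, so the coarse law factorizes. The constant depends on the cover, so no single high-level model works. It would be interesting to classify models with bounded densities, and to determine the complexity of finding a grading.

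# Supplementary Materials

## A DEFERRED PROOFS

### A.1 Proof of Lemma 3.4

A **reduction** at $e$ replaces $U_e$ by a subspace $B\supseteq W_e$, or by a quotient $U_e/C$ with $C\subseteq N_e$. It acts on the tensors at both ends through linear maps on their $e$-factors. On every other edge, the written subspace can therefore only shrink and the unread subspace can only grow. So reductions at different edges remain available and commute.

Two reductions at the same edge also have a common further reduction. Its edge space is one of

$$B\cap B',\qquad U_e/(C+C'),\qquad B/(B\cap C)\cong(B+C)/C.$$

Proper reductions lower the total dimension. By induction on that dimension, every network has a reduced form that is unique up to isomorphism and unchanged by reductions.

It remains to show that a transformation $\alpha$ preserves the reduced form. Order the edges by their tails, in reverse topological order. At each node, the outgoing edges then precede the incoming ones. Switch $U_e$ to $U'_e$ one edge at a time, using these tensors at $v$:

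- Until all outgoing edges are switched, use $T_v^y$ followed by the maps $\alpha_e$ on the switched outputs.
- Afterwards, use $T_v'^{\,y}$ preceded by the maps $\alpha_e$ on the inputs not yet switched.

The two rules agree at the changeover by Definition 3.2. Consecutive networks differ by moving one map $\alpha_e$ from the head of $e$ to its tail. Both reduce to the same network with $\operatorname{im}\alpha_e$ on $e$. The earlier one does so by taking the quotient by $\ker\alpha_e$, and the later one by restriction.

All networks in a zigzag thus have isomorphic reduced forms. Since reductions never increase dimensions, the lemma follows. ∎

### A.2 A family of models

The remaining proofs share one construction. Choose a finite nonempty set $\Sigma_e$ for each edge. For each node $v$, choose a real function $f_v$ of the variables $s_e\in\Sigma_e$ on the edges at $v$. Choose $\theta>0$ with $\theta|f_v|<1$ for all $v$. Define

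$$X_v=\{\pm1\}\times\prod_{e\text{ out of }v}\Sigma_e,\qquad
K_v(y,s_{\rm out}\mid x_{pa(v)})=\frac{1+\theta\,y\,f_v(s)}{|X_v|}.$$

Here $v$ reads each incoming $s_e$ from the corresponding parent. Summing over $y$ shows that $K_v$ is normalized, and it is strictly positive. Let $\tau_v$ keep the sign $y$.

Multiplying these kernels on a cover gives, for every set $J$ of nodes,

$$\mathbb E\prod_{a\in J}y_a=\theta^{|J|}\,\mathbb E_s\prod_{a\in J}f_a(s).\tag{2}$$

On the right, the edge variables of the cover are independent and uniform, and $f_a$ is $f_{\pi(a)}$ evaluated on the edges at $a$. We use two observations.

**(O1)** The coarse law is uniform exactly when (2) vanishes for all nonempty $J$. Suppose that (2) vanishes whenever a nonempty $J$ lies within a family $\{a\}\cup pa(a)$. Then all conditionals given parents are uniform, so the law factorizes only if it is uniform. A family has at most one node over each node of $G$.

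**(O2)** Let $G_0=(V_0,E_0)$ be a subgraph. Suppose that $|\Sigma_e|=1$ outside $E_0$, that $f_v=0$ outside $V_0$, and that each $f_v$ has mean zero in each of its variables on $E_0$. Then (2) vanishes unless $J$ is the node set of a union of components of $\pi^{-1}(G_0)$. Indeed, if an edge over $E_0$ has exactly one end in $J$, averaging over its variable gives zero.

### A.3 Proof of Theorem 3.2

***Statement 1.*** A cover of a forest is a disjoint union of copies of it. Factorization on $G$ therefore implies statement 2 of Theorem 3.1.

Conversely, let $G_0$ be a cycle of the skeleton, and use the setting of (O2). On its edges take $|\Sigma_e|=3$, with orthonormal functions $\phi_1,\phi_2$ of mean zero. At a node with cycle edges $e,e'$, put

$$f_v=\phi_1(s_e)\phi_1(s_{e'})\pm\phi_2(s_e)\phi_2(s_{e'}),$$

with the minus sign at exactly one node.

On $G$, the only nonempty candidate for a nonzero moment is $J=V_0$. Its mean in (2) is $1-1=0$, so the coarse law is uniform and factorizes. Now take the double cover that swaps the runs along one edge of $G_0$. There $\pi^{-1}(G_0)$ is a single cycle, and its mean is $1+1=2$. By (O1), the coarse law on this cover does not factorize. The pair is not graded.

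***Statement 2, sufficiency.*** On each edge choose a basis consisting of the sections and of homogeneous details. Suppose that a basis detail occurs in no nonzero tensor coefficient at the tail, or in none at the head. We can then delete it by a reduction, which is a transformation in one direction. The remaining coefficients still satisfy the degree condition. Once all details are deleted, the network is that of $F_H$. It suffices to show that this process cannot stop early.

Suppose that details remain and that each occurs at both ends of its edge. An *arc* is an edge with a direction of traversal. For a basis detail $b$ on $e$, put $w(\vec e,b)=\deg b$ if $\vec e$ follows the DAG, and $w(\vec e,b)=-\deg b$ otherwise. A nonzero coefficient at $v$ with details $b_f$ on a nonempty set $S$ satisfies

$$\sum_{f\in S}w(\vec f,b_f)>0,$$

where the arcs $\vec f$ leave $v$.

Let $h(\vec e)$ be the maximum of $w(\vec e,b)$ over the remaining details, or $-\infty$ if there are none. Apply the inequality at the node that $\vec e$ enters, to a coefficient containing a maximizing detail. This gives

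$$h(\vec e)<\sum_{\vec f}\max\{h(\vec f),0\},\tag{3}$$

where the sum runs over the non-backtracking successors of $\vec e$.

Some arc has $h\ge0$. By (3), every such arc starts an infinite non-backtracking walk along which $h$ is then positive. In a component with at most one cycle, this walk eventually runs around that cycle. An arc of the cycle has only one successor that starts an infinite non-backtracking walk, namely the next arc of the cycle. So (3) makes $h$ increase strictly around the cycle, a contradiction.

***Statement 2, necessity.*** Take a component with at least two cycles and repeatedly delete its leaves. This leaves a connected subgraph $G_0$ with minimum degree at least two and $|E_0|>|V_0|$.

Use the setting of (O2), with $|\Sigma_e|=3$ on $E_0$. Index two orthonormal functions of mean zero by the ends of $e$, writing $\phi_{e,v}$ for the end $v$ and $\bar\phi_{e,v}$ for the other end. With $e$ and $e'$ ranging over the edges of $G_0$ at $v$, put

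$$f_v=\sum_e\phi_{e,v}(s_e)\prod_{e'\ne e}\bar\phi_{e',v}(s_{e'}).$$

By (O2), a nonempty $J$ with a nonzero moment spans a $j$-fold cover of $G_0$ for some $j\ge1$. By orthonormality, its mean in (2) counts the assignments of edges to their ends in which every node receives exactly one edge. There are none, because $j|E_0|>j|V_0|$. The coarse law is therefore uniform on every cover, and the pair is graded by Theorem 3.1.

Marginalizing the signal on each edge $e$ to $s_e$ is a transformation to the network with spaces $\mathbb R^{\Sigma_e}$ and arrays $(1+\theta yf_v)/|X_v|$. We claim that this network is reduced.

The sum and difference over $y=\pm1$ are multiples of $1$ and $f_v$. For an edge $e\in E_0$ at $v$, write

$$f_v=\phi_{e,v}\otimes g+\bar\phi_{e,v}\otimes g'.$$

Since $v$ has degree at least two in $G_0$, the functions $g$ and $g'$ are nonzero and orthogonal. The slices in the variable $s_e$ thus span $1,\phi_{e,v},\bar\phi_{e,v}$, which is the whole space. This holds at both ends of $e$. The other edges have dimension one and nonzero arrays, so the claim follows.

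The edge spaces have dimension three on $E_0$, while those of $F_H$ have dimension two. By Lemma 3.4, there is no zigzag. ∎

### A.4 Proof of Theorem 3.3

***Statement 1.*** We use the following bound of Derksen (2001). Let a reductive group of dimension $m$ be cut out in $\mathbb C^t$ by polynomials of degree at most $h$. Let it act with finite kernel by matrices whose entries are polynomials of degree at most $d$. Then the common zeros of its homogeneous invariants of positive degree are cut out by those of degree at most $h^{t-m}d^m$.

If $m=0$, there are no details and nothing to prove. Otherwise, embed $\mathcal G$ by $g\mapsto(g,g^{-1})$, so that $t=2m$, $h=2$ and $d=\Delta$. To make the action faithful, add the defining representation as a summand and take its component to be zero.

By the proof of Lemma 3.1, it now suffices to show that diagrams with at most $(2\Delta)^m$ nodes have value zero. Each $\mathrm{Tree}(v)$ has at most $2^{|V|}$ nodes, one for each directed path ending at $v$. So the completions $A_B$ of such a diagram have at most $2^{|V|}(2\Delta)^m$ nodes. Lemmas 2.1 and 3.2 finish the proof.

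***Statement 2.*** Take nodes $u_0,\dots,u_k$ and $v_1,\dots,v_k$. Put signs $\alpha_i,\beta_i,\gamma_i\in\{\pm1\}$ on the edges $u_{i-1}\to u_i$, $u_{i-1}\to v_i$ and $v_i\to u_i$, respectively. Apply Appendix A.2 with

$$f_{v_i}=\beta_i\gamma_i,\qquad f_{u_i}=(\alpha_i+\gamma_i)\,\alpha_{i+1}\beta_{i+1}.$$

Omit the first factor for $i=0$ and the last two for $i=k$.

Expand the product in (2). A monomial has mean one if every sign in it occurs twice, and mean zero otherwise. Let $n_i$ and $n_i'$ count the nodes of $J$ over $u_i$ and $v_i$. For a monomial of mean one, counting the signs $\beta_i$ at both ends gives $n_i'=n_{i-1}$. Counting $\alpha_i$ and $\gamma_i$ together gives

$$n_i=n_{i-1}+n_i'=2n_{i-1}.$$

A nonempty $J$ with a nonzero moment therefore has at least $2^k$ nodes over $u_k$.

By Lemma 2.1, the coarse law is uniform on every unfolding with fewer than $2^k$ nodes over $u_k$. In particular, the canonical mechanisms are uniform. Completion adds no nodes over the sink $u_k$. The intervention argument in the proof of Theorem 3.1 therefore applies to all $n$-fold covers with $n<2^k$.

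Finally, start with one node over $u_0$ and recursively give each node a new child along every outgoing edge. Complete this tree and extend it to a cover. Let $J$ be the node set of the original tree. Choosing the incoming tree edge at each node gives a monomial of mean one, and no monomial has negative mean. The moment of $J$ is thus positive. All moments within families vanish, so by (O1) the coarse law does not factorize on this cover. The pair is not graded. ∎

### A.5 Proof of Proposition 3.1

Deciding whether a cubic graph has a proper $3$-edge-colouring is $\mathsf{NP}$-complete (Holyer, 1981). We may assume that the graph is connected and has more than four nodes. Orient it acyclically.

Take $\Sigma_e=\{\pm1\}^2$, with its three nontrivial characters $\chi_1,\chi_2,\chi_3$. At a node with edges $e_1,e_2,e_3$, put

$$f_v=\sum_{\sigma\in S_3}\prod_{i=1}^3\chi_{\sigma(i)}(s_{e_i}),\qquad\theta=\tfrac17.$$

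Appendix A.2 gives strictly positive rational mechanisms with $|X_v|\le128$. By (O2), the only nonempty set that can have a nonzero moment on $G$ is $J=V$. By orthonormality, its moment is $\theta^{|V|}$ times the number of proper $3$-edge-colourings. Families have at most four nodes. By (O1), the coarse law factorizes exactly when the graph has no such colouring. ∎
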